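\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\SE}{\mathbb{SE}(3)}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\clr}{\operatorname{clr}}
\newcommand{\des}{\text{des}}
\newcommand{\col}{\text{col}}
\newcommand{\con}{\text{con}}

\begin{document}

\begin{frontmatter}

\title{Prescribed Performance Formation Control in $\SE$ on Trees with Collision Avoidance Among All Agents Whenever Kinematically Feasible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
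This paper studies distance and orientation formation control of fully actuated spherical rigid bodies over a tree, under unknown dynamics, bounded disturbances and noisy velocity feedback. Earlier prescribed performance protocols for this problem prevent collisions only between neighbors. We design a switching protocol with bounded inputs that enforces prescribed performance bounds and drives the errors exactly to zero. It keeps a positive clearance between all pairs of agents whenever some continuous link-preserving motion to the formation does so. The agents use exact relative pose measurements of their neighbors and a common clock, and have no communication channel. They know off-line the tree, the task specifications and a lower bound on the initial clearance of non-neighbors. We also give a feasibility condition that does not involve the number of agents. In particular, if the initial sensing graph is a tree and the agents have a common size, sensing radius and desired distance, it suffices that this distance exceeds $40$ body diameters.
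\end{abstract}

\end{frontmatter}

\section{Introduction}

Formation control asks a team of agents to reach a prescribed relative configuration using local measurements \cite{oh}. When the agents are physical bodies with short-range sensors, the way they get there matters as much as the final state. The sensing links must survive, the errors should decay at a specified rate in spite of model uncertainty, and no two bodies may touch.

Trees have a special place in distance-based formation control, since gradient laws on them converge whenever neighbors start at distinct points \cite{dj}. Verginis, Nikou and Dimarogonas \cite{vnd} combined this structure with prescribed performance control \cite{br}, a relative of funnel control \cite{irs}, for rigid bodies with unknown dynamics in $\SE$. Their main theorem confines the distance and orientation errors to exponential funnels of positive final width, for almost all initial orientations, and keeps neighbors apart and within range. Later work treats minimally and infinitesimally rigid graphs \cite{meh1}, planar directed formations \cite{meh2}, and unknown dynamics of higher relative degree on trees and rigid graphs \cite{schaa}. Without performance funnels, recent results cover planar shapes on trees \cite{lifted}, open teams \cite{open}, and global pose synchronization by hybrid feedback \cite{lin}.

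The collision guarantees of \cite{vnd,meh1,schaa,lifted,open} concern pairs joined by an edge, and a tree joins only $N-1$ of the $N(N-1)/2$ pairs. All pairs can be protected by navigation functions when the dynamics are known (e.g., \cite{tanner}), or by starting close to a given collision-free path \cite{gvf}. The extension of the model-free prescribed performance guarantee to all pairs was left open in \cite{vnd}, and we are not aware of a solution. The gap is real: the protocol of \cite{vnd} allows three arbitrarily small agents to collide, and some instances admitted in \cite{vnd} have no collision-free solution at all (Section~\ref{sec:ex}).

This paper determines exactly when the problem is solvable, and solves it in all those cases. Under the model of \cite{vnd}, the results are as follows. $1)$ A single protocol, with bounded inputs and no communication channel, enforces the performance bounds and achieves exact convergence. The funnels may shrink to zero at any rate, and every initial orientation is covered if the orientation funnels start wide enough. $2)$ The protocol keeps a positive clearance between all pairs whenever any continuous link-preserving motion to the formation does so (Theorem~\ref{thm:main}). Hence a centralized controller that knows the model cannot succeed from more of the admissible initial conditions. $3)$ Such a motion exists under an explicit bound on the body size that involves neither $N$ nor the structure of the tree (Theorem~\ref{thm:geo}). The price is that the protocol switches, has memory, and needs the whole task specification off-line at every agent. Its inputs, although bounded, can be very large.

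Several ingredients are known. Sending messages through small movements comes from distributed computing \cite{sy,ddps,robocast}; here it has to be done by bodies that cannot hold still, because of the unknown noise and disturbances. Funnels that shrink to zero appear in \cite{lt,bir}, logarithmic feedback on $\SE$ in \cite{bm}, funnel control on manifolds in \cite{kb}, and cascades of prescribed performance followers in \cite{meh2}. Our tracking lemma combines these ideas. Rounding separated robots to a grid is a standard step in motion planning (e.g., \cite{dfkms}). The proof of Theorem~\ref{thm:geo} uses a sheared grid that gives each agent a private segment, on which the exact distances can be attained.

\section{Notation and Preliminaries} \label{sec:pre}

The Euclidean norm is $\|\cdot\|$, and $S(x)y=x\times y$ for $x,y\in\mathbb{R}^3$. For $Q,Q'\in\SO$, $\angle(Q,Q')\in[0,\pi]$ is the rotation angle of $Q^\top Q'$. This is the bi-invariant geodesic distance, and $\|(Q-Q')z\|\le\angle(Q,Q')\|z\|$. Elements $(z,Q)$ of $\SE$ are identified with homogeneous matrices. We use the left-invariant metric
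\begin{equation*}
\dist((z,Q),(z',Q'))\coloneqq\max\{\|z-z'\|,\angle(Q,Q')\},
\end{equation*}
and write $A^{\epsilon}$ for the closed $\epsilon$-neighborhood of $A\subset\SE$. It is compact if $A$ is.

For $y=(y_L,y_\omega)\in\mathbb{R}^6$, let $\hat y$ be the $4\times4$ matrix with upper blocks $S(y_\omega)$, $y_L$ and zero last row. Its exponential is
\begin{equation*}
\Exp(y)=\Big(\int_0^1 e^{\tau S(y_\omega)}y_L\,d\tau,\ e^{S(y_\omega)}\Big),
\end{equation*}
which lies within distance $\|y\|$ of the identity. On $\{\|y\|<\pi\}$, $\Exp$ is a diffeomorphism onto an open set, with inverse $\Log$. Hence there is a smooth matrix function $J$ on this ball such that $E=\Exp(y)$ and $\dot E=E\hat\nu$ imply $\dot y=J(y)\nu$. The curve $E(\tau)=\Exp(\tau y)$ shows that
\begin{equation} \label{eq:J}
J(y)y=y.
\end{equation}
Finally, $\Ad_E\nu\in\mathbb{R}^6$ is the vector whose hat is $E\hat\nu E^{-1}$. To \emph{traverse} a smooth path during a time interval means to reparametrize it by a smooth monotone function whose derivatives all vanish at both ends.

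\subsection{Prescribed Performance Control}

Following \cite{br,irs}, an error $y$ is kept below a positive function $\rho(t)$ by feeding back a function of $\xi=y/\rho$ that blows up at $\|\xi\|=1$. We use
\begin{equation*}
T(\xi)\coloneqq\frac{\xi}{1-\|\xi\|^2},\qquad\|\xi\|<1,
\end{equation*}
whose Jacobian is symmetric and satisfies $T'(\xi)\succeq I$.

\begin{lemma} \label{lem:bar}
Let $\xi$ be locally absolutely continuous on an interval that contains its left endpoint, with $\|\xi\|<1$. Suppose that $\rho\dot\xi=-AT(\xi)+b$ almost everywhere, where $\rho(t)>0$, $A$ is constant and positive definite, and $b(t)$ is bounded. Then $\sup_t\|\xi(t)\|<1$.
\end{lemma}
\begin{pf}
We have
\begin{equation*}
\rho\,\xi^\top\dot\xi\le-\lambda_{\min}(A)\frac{\|\xi\|^2}{1-\|\xi\|^2}+\sup_t\|b(t)\|,
\end{equation*}
which is negative once $\|\xi\|$ exceeds some constant smaller than $1$. \qed
\end{pf}

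\subsection{Dynamical Systems}

\begin{thm} \label{thm:ode} \cite[Section I.5]{hale}
Let $I$ be $[t',t'']$ or $[t',\infty)$, $Z$ a smooth manifold, and $\Omega$ relatively open in $Z\times I$. Let the vector field $\phi(z,t)$ on $\Omega$ be continuous in $z$, measurable in $t$ and bounded on compact sets. Then $\dot z=\phi(z,t)$ has a solution from every $(z_0,t')\in\Omega$, and every solution extends to a maximal one. If a maximal solution is not defined on all of $I$, its graph lies in no compact subset of $\Omega$.
\end{thm}

Uniqueness is not needed, since our statements hold for all maximal solutions.

\subsection{Graph Theory}

Let $\mathcal G$ be a tree on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with edges indexed by $\mathcal K=\{1,\dots,K\}$, $K=N-1$. The \emph{tail} $k_1$ of edge $k$ is its endpoint closer to node $1$, and the \emph{head} $k_2$ is the other one. The \emph{depth} of $k$ is the graph distance from $1$ to $k_2$. Given poses $x_i=(p_i,R_i)\in\SE$, the relative pose of edge $k$ is $q_k\coloneqq x_{k_1}^{-1}x_{k_2}=(z_k,Q_k)$, that is,
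\begin{equation*}
z_k=R_{k_1}^\top(p_{k_2}-p_{k_1}),\qquad Q_k=R_{k_1}^\top R_{k_2}.
\end{equation*}
We call $q=(q_1,\dots,q_K)$ the \emph{shape}. Every element of $\SE^K$ is the shape of exactly one configuration in which $x_1$ is the identity. The \emph{positions of a shape} are those of this configuration.

\begin{lemma} \label{lem:lip}
Let two shapes satisfy $\|z_k\|\le\bar s$ and $\dist(q_k,q_k')\le\epsilon$ for all $k$. Then their corresponding inter-agent distances differ by at most $L\epsilon$, where $L\coloneqq K(1+K\bar s)$.
\end{lemma}
\begin{pf}
Bi-invariance gives $\angle(R_i,R_i')\le K\epsilon$, so $\|R_{k_1}z_k-R'_{k_1}z_k'\|\le K\epsilon\bar s+\epsilon$. Each $p_i-p_j$ is a signed sum of at most $K$ of the vectors $R_{k_1}z_k$. \qed
\end{pf}

\section{Problem Formulation} \label{sec:prob}

We adopt the model of \cite{vnd}. Agent $i\in\mathcal N$ is a ball of radius $r_i>0$ with pose $x_i=(p_i,R_i)$, body velocity $v_i\in\mathbb{R}^6$ and input $u_i\in\mathbb{R}^6$, governed by
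\begin{subequations} \label{eq:sys}
\begin{align}
\dot x_i&=x_i\hat v_i,\\
u_i&=M_i\dot v_i+C_i(v_i)v_i+g_i(x_i)+w_i(x_i,v_i,t).
\end{align}
\end{subequations}
It measures its own velocity as $\widetilde v_i=v_i+n_i(x_i,t)$. The terms $M_i$, $C_i$, $g_i$, $w_i$, $n_i$ and their bounds are unknown, and have the following properties:
\begin{itemize}
\item $M_i$ is constant, symmetric and positive definite.
\item $f_i\coloneqq C_iv_i+g_i+w_i$ is continuous in $(x_i,v_i)$ and measurable in $t$. It is bounded, uniformly in $(x_i,t)$, for $v_i$ in any bounded set.
\item $n_i$ is bounded and locally Lipschitz, and its derivative along any motion with bounded $v_i$ is bounded.
\end{itemize}

Agent $i$ has a sensing radius $s_i>\bar r\coloneqq\max_{j\ne j'}(r_j+r_{j'})$, and measures $x_i^{-1}x_j$ whenever $\|p_i-p_j\|\le s_i$. The \emph{sensing graph} joins the pairs that sense each other. The agents share the time $t$, but they have no common frame and no communication channel.

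For each edge $k$ of a tree $\mathcal G$, put $d_{k,\col}\coloneqq r_{k_1}+r_{k_2}$ and $d_{k,\con}\coloneqq\min\{s_{k_1},s_{k_2}\}$, and let $\bar s\coloneqq\max_kd_{k,\con}$. The formation is specified by $d_{k,\des}\in(d_{k,\col},d_{k,\con})$ and $R_{k,\des}\in\SO$.

\begin{assumption} \label{ass}
At $t=0$, every edge of the tree $\mathcal G$ satisfies $d_{k,\col}<\|z_k\|<d_{k,\con}$, and every non-adjacent pair satisfies $\|p_i-p_j\|\ge r_i+r_j+\mu$, where $\mu>0$ is known.
\end{assumption}

If $\mathcal G$ is the initial sensing graph, as in the main theorem of \cite{vnd}, the second requirement holds automatically with $\mu=\min_is_i-\bar r$. Assumption~\ref{ass} also admits spanning trees of denser sensing graphs. The \emph{clearance} of $p=(p_1,\dots,p_N)$ is
\begin{equation*}
\clr(p)\coloneqq\min_{i\ne j}\big(\|p_i-p_j\|-r_i-r_j\big),
\end{equation*}
where the minimum runs over all pairs.

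\begin{problem} \label{prob}
Under Assumption~\ref{ass}, design bounded inputs $u_i$, each computed from the measurements of agent $i$, such that for all $k\in\mathcal K$: $1)$ $\|z_k(t)\|\to d_{k,\des}$; $2)$ $R_{k_2}(t)^\top R_{k_1}(t)\to R_{k,\des}$; $3)$ $\|z_k(t)\|<d_{k,\con}$ for all $t\ge0$; and $4)$ $\inf_{t\ge0}\clr(p(t))>0$.
\end{problem}

Solvability will turn out to depend only on the geometry of the open set
\begin{align*}
\mathcal P\coloneqq\{p\in\mathbb{R}^{3N}:\ &\clr(p)>0,\\
&\|p_{k_2}-p_{k_1}\|<d_{k,\con},\ \forall k\in\mathcal K\}.
\end{align*}

\begin{definition}
A point $p\in\mathcal P$ is \emph{unlocked} if a path in $\mathcal P$ joins it to a point $p'$ with $\|p'_{k_2}-p'_{k_1}\|=d_{k,\des}$ for all $k$. A shape is unlocked if its positions are.
\end{definition}

This property is invariant under rigid motions of the team, so $p(0)$ is unlocked if and only if $q(0)$ is.

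\section{Main Results} \label{sec:main}

We use the errors of \cite{vnd}, namely $e_k\coloneqq\|z_k\|^2-d_{k,\des}^2$ and
\begin{align*}
\psi_k&\coloneqq\tfrac12\text{tr}\big[I_3-R_{k,\des}^\top R_{k_2}^\top R_{k_1}\big]\\
&=1-\cos\angle(Q_k,R_{k,\des}^\top).
\end{align*}
With $C_{k,\col}\coloneqq d_{k,\des}^2-d_{k,\col}^2$ and $C_{k,\con}\coloneqq d_{k,\con}^2-d_{k,\des}^2$, the performance specification is
\begin{subequations} \label{eq:ppc}
\begin{align}
-C_{k,\col}\rho_{e_k}(t)<e_k(t)&<C_{k,\con}\rho_{e_k}(t),\label{eq:ppce}\\
\psi_k(t)&<\rho_{\psi_k}(t).
\end{align}
\end{subequations}
Here $\rho_{e_k}$ and $\rho_{\psi_k}$ are \emph{any} positive continuous functions on $[0,\infty)$ with $\rho_{e_k}(t)\le\rho_{e_k}(0)=1$. They include the exponential functions of \cite{vnd}, and they may tend to zero. Inequality \eqref{eq:ppce} implies $d_{k,\col}<\|z_k\|<d_{k,\con}$, and is equivalent to it at $t=0$.

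Let $\mathcal F_k(t)\subset\SE$ be the set of $q_k$ that satisfy \eqref{eq:ppc} at time $t$. The inequalities are strict and continuous in $(q_k,t)$. Therefore, for every compact $A\subset\mathcal F_k(0)$ and all small $\epsilon>0$,
\begin{equation} \label{eq:open}
A^{\epsilon}\subset\mathcal F_k(t),\qquad\forall t\in[0,\epsilon].
\end{equation}
The \emph{direct path} from $(z,Q)\in\mathcal F_k(0)$ moves $z$ along its ray to length $d_{k,\des}$, and $Q$ along a chosen shortest geodesic to $R_{k,\des}^\top$, both at constant speed. It stays in $\mathcal F_k(0)$.

The design has three parts. Step I is a tracking law for relative poses. Step II fixes, off-line, a finite list of shapes and a plan for each. In Step III the agents identify a listed shape close to their own and execute its plan.

\textbf{Step I-a}: The tracking law runs on an interval $I=[t',t'']$ or $I=[t',\infty)$, on which one agent is the \emph{root}. The endpoint of an edge that is farther from the root is its \emph{follower}, so every other agent is the follower of exactly one edge. The follower $i$ of edge $k$ holds two functions:
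\begin{itemize}
\item a smooth reference $G_k=(z_{G_k},Q_{G_k}):I\to\SE$ with $G_k(t')=q_k(t')$, which is eventually constant if $I$ is unbounded;
\item a nonincreasing $C^2$ function $\rho_i:I\to(0,1]$ with bounded $\ddot\rho_i$.
\end{itemize}
With a gain $\delta_i>0$, it computes
\begin{align}
y_i&\coloneqq\begin{cases}\Log(G_k^{-1}q_k),& i=k_2,\\ \Log(G_kq_k^{-1}),& i=k_1,\end{cases}\notag\\
\xi_i&\coloneqq y_i/\rho_i,\qquad v_{i,\des}\coloneqq-\delta_iT(\xi_i). \label{eq:vdes}
\end{align}
The root uses $\xi_i\equiv0$, $v_{i,\des}\equiv0$ and $\rho_i\equiv1$.

\textbf{Step I-b}: With $e_{v_i}\coloneqq\widetilde v_i-v_{i,\des}$ and a gain $\gamma_i>0$, every agent applies
\begin{align}
\rho_{v_i}(t)&\coloneqq\big(1+\|e_{v_i}(t')\|\big)\rho_i(t)/\rho_i(t'),\notag\\
\chi_i&\coloneqq e_{v_i}/\rho_{v_i},\qquad u_i\coloneqq-\gamma_iT(\chi_i). \label{eq:u}
\end{align}

\textbf{Step II-a}: Fix $0<\alpha\le\mu/(6L)$, with $L$ as in Lemma~\ref{lem:lip}. For $q_k\in\mathcal F_k(0)$, shorten each of the two motions of the direct path to length $\alpha$ if it is longer. Call the resulting constant-speed path $\Gamma_k(q_k)$. It lies in $\mathcal F_k(0)$ and within $\alpha$ of $q_k$. Let $W_k$ be the closure of the set of endpoints of all these paths.

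The set $W_k$ is a compact subset of $\mathcal F_k(0)$. Indeed, on $W_k$ the length $\|z_k\|$ lies between $\min\{d_{k,\col}+\alpha,d_{k,\des}\}$ and $\max\{d_{k,\con}-\alpha,d_{k,\des}\}$. The angle $\angle(Q_k,R_{k,\des}^\top)$ is at most $\max\{\bar\theta_k-\alpha,0\}$, where $\bar\theta_k>0$ is its supremum over $\mathcal F_k(0)$.

Choose $\beta\in(0,\alpha]$ with $W_k^{2\beta}\subset\mathcal F_k(0)$ for all $k$, and finite sets $\mathcal A_k\subset W_k$ with $W_k\subset\mathcal A_k^{\beta}$. Elements of $\mathcal A_k$ are \emph{letters}, and shapes $a\in\prod_k\mathcal A_k$ are \emph{words}. A \emph{message} is an element of $\prod_k(\mathcal A_k\cup\{*\})$, where $*$ marks an unknown letter. Number the messages $0,\dots,\Theta-1$.

\textbf{Step II-b}: For every word $a$, fix a smooth \emph{plan} $P^a:[0,1]\to\prod_k\mathcal F_k(0)$ that starts at $a$ and ends with $e_k=\psi_k=0$ for all $k$, as follows. If $a$ is not unlocked, use the direct paths. If $a$ is unlocked, take a path $p(\tau)$ in $\mathcal P$ from its positions to the desired distances. It can be taken smooth because $\mathcal P$ is open. Let $Q_k(\tau)$ be as in the direct path, and put $R_1=I_3$, $R_{k_2}=R_{k_1}Q_k$ and $z_k=R_{k_1}^\top(p_{k_2}-p_{k_1})$.

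There are finitely many words, so the clearance along the plans of the unlocked words has a lower bound $c_0>0$.

\textbf{Step II-c}: Choose $\varepsilon\in(0,1]$ with $L\varepsilon\le c_0/2$ such that \eqref{eq:open} holds with $\epsilon=\varepsilon$ for all the sets $W_k^{2\beta}$ and $P^a_k([0,1])$. Choose $\eta\in(0,\varepsilon]$ with
\begin{equation} \label{eq:eta}
\eta\,\big(1+2K(1+\bar s)+6\Theta\big)\le\beta,
\end{equation}
and put $t_l\coloneqq l\varepsilon/(2K+3)$ for $l=0,\dots,2K+3$. Let $\underline\rho(t)$ be the minimum, over $k\in\mathcal K$ and $\tau\in[0,t]$, of the numbers
\begin{equation*}
\eta,\qquad\rho_{\psi_k}(\tau),\qquad\frac{\min\{C_{k,\col},C_{k,\con}\}}{2\bar s+1}\rho_{e_k}(\tau).
\end{equation*}
This function is positive, continuous and nonincreasing. Hence
\begin{equation} \label{eq:rhostar}
\rho_*(t)\coloneqq\int_t^\infty(\tau-t)e^{-\tau}\underline\rho(\tau)\,d\tau
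\end{equation}
is decreasing and $C^2$, with $0<\rho_*(t)\le e^{-t}\underline\rho(t)=\ddot\rho_*(t)\le1$.

Nothing in Step II depends on the initial state or on the unknown terms of \eqref{eq:sys}. All agents store the same choices.

\textbf{Step III-a}: On $[0,t_1]$ the root is agent $1$. The head $i$ of edge $k$ measures $q_k(0)$ and forms the path $\Gamma_k(q_k(0))$, with endpoint $\bar q_k\in W_k$. It chooses a positive $\varepsilon_k\le\min\{\eta,t_1\}$ such that \eqref{eq:open} holds for this path with $\epsilon=\varepsilon_k$. Its reference traverses the path during $[0,\varepsilon_k]$ and then stays at $\bar q_k$, and $\rho_i\equiv\varepsilon_k$. It also stores a letter $a_k$ with $\dist(a_k,\bar q_k)\le\beta$.

\textbf{Step III-b}: Each of the slots $[t_l,t_{l+1}]$, $l=1,\dots,2K$, is assigned to one edge. In the first $K$ slots the edges are taken in order of nonincreasing depth, and the head sends to the tail. In the last $K$ slots they are taken in order of nondecreasing depth, and the tail sends to the head.

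In each slot \emph{the receiver is the root}, so the sender is the follower of the assigned edge $k$. All followers use $\rho_i\equiv\eta$, and every edge $k'\ne k$ has the constant reference $q_{k'}(t_l)$. Let $\sigma$ be the number of the message that lists the letters known to the sender. The reference $G_k$ traverses the path that starts at $q_k(t_l)$ and lengthens $z_k$ along its ray by $3\eta\sigma$, with $Q_k$ fixed. The receiver reads the message whose number is the integer nearest to
\begin{equation} \label{eq:dec}
\big(\|z_k(t_{l+1})\|-\|z_k(t_l)\|\big)/(3\eta).
\end{equation}

\textbf{Step III-c}: On $[t_{2K+1},\infty)$ the root is agent $1$, and all followers use $\rho_i=\rho_*$. As shown below, every agent now knows $a=(a_1,\dots,a_K)$. During $[t_{2K+1},t_{2K+2}]$, $G_k$ traverses the line segment and a shortest geodesic from $q_k(t_{2K+1})$ to $a_k$. It traverses $P^a_k$ during $[t_{2K+2},\varepsilon]$, and equals $P^a_k(1)$ afterwards.

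\begin{remark} $[$\textbf{Idea of the protocol}$]$
An edge may start arbitrarily close to its funnel boundary, and only its own endpoints know how close. Step III-a replaces this private margin by one known to everybody, which makes a common schedule and a finite alphabet possible. The agents cannot signal by absolute motion, because the noise makes all of them drift by unknown amounts. Changing the root gives the sender control of the one length that the receiver observes. Since the messages are discrete, all agents obtain exactly the same word and select the same plan.
\end{remark}

\begin{remark} $[$\textbf{Information and control effort}$]$
On-line, each agent uses the same signals as in \cite{vnd}: the time, its noisy velocity and the relative poses of its neighbors in $\mathcal G$. It never senses the non-neighbors that it avoids. Off-line it needs more than in \cite{vnd}, namely the tree, $\mu$ and the specifications of all agents and edges. The reconfiguration takes place during $[0,\varepsilon]$, the constants $\varepsilon$ and $\eta$ can be very small, and decoding relies on the exact range measurements of the model. We prove that the inputs are bounded, but give no a priori bound on them and make no claim of computational efficiency.
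\end{remark}

\begin{remark} $[$\textbf{All initial orientations}$]$
If $\rho_{\psi_k}(0)>2$, every initial orientation is admissible, including the case $\psi_k(0)=2$ excluded in \cite{vnd}. This is consistent with the obstruction of \cite{bb}, since the references depend discontinuously on the initial state.
\end{remark}

\subsection{Stability Analysis}

We analyze the closed loop as if both ends of an edge could always measure $q_k$. This is justified because the resulting solutions will be shown to satisfy $\|z_k(t)\|<d_{k,\con}$ at all times. We begin with Step I.

\begin{lemma} \label{lem:track}
Under \eqref{eq:vdes} and \eqref{eq:u}, every maximal solution of \eqref{eq:sys} exists on all of $I$, and all $v_i$ and $u_i$ are bounded. If $i$ is the follower of edge $k$, then on $I$
\begin{subequations} \label{eq:track}
\begin{align}
\big|\|z_k\|-\|z_{G_k}\|\big|&<\rho_i,\label{eq:tracklen}\\
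\dist(q_k,G_k)&<\begin{cases}\rho_i,& i=k_2,\\ (1+\|z_{G_k}\|)\rho_i,& i=k_1.\end{cases}\label{eq:trackpose}
\end{align}
\end{subequations}
\end{lemma}

\begin{pf}
Let $\Omega$ be the relatively open set of states and times at which all $y_i$ are defined and all $\|\xi_i\|,\|\chi_i\|<1$. It contains the initial point, and Theorem~\ref{thm:ode} applies. Fix a maximal solution. All bounds below refer to its interval of existence. We show, by induction on the distance from the root, that $\sup\|\xi_i\|<1$, $\sup\|\chi_i\|<1$, and that $v_i,\dot v_i$ are bounded. We drop the index $i$.

If $I$ is unbounded, then $\dot\rho\to0$ by Barbalat's lemma. Thus $\dot\rho$ is bounded in all cases. By the definition of $\Omega$, $e_v/\rho$ and $e_v$ are bounded.

\emph{Pose error.} Let the agent be the follower of edge $k$, whose other endpoint $j$ satisfies the claim. Put $X=x_jG_k$ if the follower is the head, and $X=x_jG_k^{-1}$ otherwise. Then $E\coloneqq\Exp(y)=X^{-1}x$, and $\dot X=X\hat\nu$ with $\nu,\dot\nu$ bounded. The body velocity of $E$ is $v-\Ad_{E^{-1}}\nu$, and $v=v_{\des}+e_v-n$. Since $v_{\des}$ is a multiple of $y$, \eqref{eq:J} gives
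\begin{equation} \label{eq:xi}
\rho\dot\xi=-\delta T(\xi)+J(y)e_v+b-\dot\rho\,\xi,
\end{equation}
where $b\coloneqq-J(y)(n+\Ad_{E^{-1}}\nu)$ is bounded because $\|y\|\le1$. Lemma~\ref{lem:bar} yields $\sup\|\xi\|<1$. Hence $T'(\xi)$, $v_{\des}$ and $v$ are bounded, and then so are $\dot y$, $\dot n$ and $\dot b$.

\emph{Derivative of the reference velocity.} Since $\rho$ may tend to zero, \eqref{eq:xi} does not yet bound $\dot\xi$. Define $\zeta$ by
\begin{equation} \label{eq:zeta}
\rho\zeta=-\delta T(\xi)+b-\dot\rho\,\xi,
\end{equation}
so that $\dot\xi=\zeta+J(y)e_v/\rho$. Differentiating \eqref{eq:zeta} gives
\begin{align*}
\rho\dot\zeta&=-\big(\delta T'(\xi)+2\dot\rho I_6\big)\zeta+b_1,\\
b_1&\coloneqq\dot b-\ddot\rho\,\xi-\big(\delta T'(\xi)+\dot\rho I_6\big)J(y)e_v/\rho,
\end{align*}
and $b_1$ is bounded. By \eqref{eq:zeta}, $\zeta$ is bounded on bounded time intervals. If $I$ is unbounded, then $|\dot\rho|\le\delta/4$ for large $t$, and there
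\begin{equation*}
\rho\,\zeta^\top\dot\zeta\le-\tfrac{\delta}{2}\|\zeta\|^2+\|b_1\|\|\zeta\|.
\end{equation*}
So $\zeta$ is bounded, and therefore so are $\dot\xi$ and $\dot v_{\des}=-\delta T'(\xi)\dot\xi$.

\emph{Velocity error.} We now know that $v$ and $\dot v_{\des}$ are bounded. For the root this is immediate, which starts the induction. In both cases,
\begin{equation*}
\rho_v\dot\chi=-\gamma M^{-1}T(\chi)-M^{-1}f+\dot n-\dot v_{\des}-\dot\rho_v\chi,
\end{equation*}
and the last four terms are bounded. Lemma~\ref{lem:bar} yields $\sup\|\chi\|<1$. Hence $u$ and $\dot v$ are bounded, and the induction is complete.

If the solution did not exist on all of $I$, its interval of existence would be bounded, and so would the positions. Its graph would then lie in a compact subset of $\Omega$, contradicting Theorem~\ref{thm:ode}.

It remains to derive \eqref{eq:track} from $\|y_i\|<\rho_i$. If $i=k_2$, then $q_k=G_k\Exp(y_i)$, and we use the left invariance of $\dist$. If $i=k_1$, write $\Exp(-y_i)=(c,U)$. Then $q_k=(c+Uz_{G_k},UQ_{G_k})$, where $\|c\|<\rho_i$ and $\angle(U,I_3)<\rho_i$. Both bounds follow. \qed
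\end{pf}

\begin{thm} \label{thm:main}
Consider the system \eqref{eq:sys} under Assumption~\ref{ass}, with arbitrary initial velocities and with $\psi_k(0)<\rho_{\psi_k}(0)$ for all $k\in\mathcal K$.
\begin{itemize}
\item[(i)] Under Steps I--III, every maximal solution exists on $[0,\infty)$ and has bounded velocities and inputs. It satisfies \eqref{eq:ppc} for all $k\in\mathcal K$ and $t\ge0$, as well as objectives $1)$--$3)$ of Problem~\ref{prob}.
\item[(ii)] If $p(0)$ is unlocked, every such solution also satisfies objective $4)$.
\item[(iii)] If $p(0)$ is not unlocked, no continuous motion starting at $p(0)$ satisfies objectives $1)$, $3)$ and $4)$.
\end{itemize}
\end{thm}

\begin{pf}
We apply Lemma~\ref{lem:track} on the $2K+2$ intervals of Step III in turn. This gives existence on $[0,\infty)$ and boundedness, provided that the references are well defined, which we verify along the way.

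\emph{Step III-a.} By \eqref{eq:trackpose}, $q_k$ stays within $\varepsilon_k$ of its reference. On $[0,\varepsilon_k]$, the choice of $\varepsilon_k$ gives $q_k(t)\in\mathcal F_k(t)$. On $[\varepsilon_k,t_1]$ we have $\dist(q_k,\bar q_k)<\eta\le\beta$, so $q_k(t)\in W_k^{2\beta}\subset\mathcal F_k(t)$ by Step II-c.

\emph{Step III-b.} We claim that $G_k$ and $q_k$ remain within $\beta$ of $\bar q_k$ on $[t_1,t_{2K+1}]$. At $t_1$ the distance is less than $\eta$. Each slot starts with $G_k=q_k$. The reference moves in only two slots, by at most $3\eta\Theta$ in each. As long as it is within $\beta$ of $\bar q_k$, it lies in $\mathcal F_k(0)$, so $\|z_{G_k}\|\le\bar s$. By \eqref{eq:trackpose}, the slot then adds a tracking error of at most $(1+\bar s)\eta$. By induction over the slots, both distances are at most
\begin{equation*}
\eta+6\eta\Theta+2K(1+\bar s)\eta,
\end{equation*}
and \eqref{eq:eta} proves the claim. In particular $q_k(t)\in W_k^{2\beta}\subset\mathcal F_k(t)$.

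By \eqref{eq:tracklen}, the number \eqref{eq:dec} differs from $\sigma$ by less than $1/3$, so every message is read correctly. In the first $K$ slots an agent sends only after it has heard from all its children. Hence agent $1$ knows $a$ at $t_{K+1}$. In the last $K$ slots an agent sends only after it has learned $a$. Hence all agents know $a$ at $t_{2K+1}$.

\emph{Step III-c.} Both $q_k(t_{2K+1})$ and $a_k$ lie within $\beta$ of $\bar q_k$. So $G_k$ stays within $2\beta$ of $a_k\in W_k$ until $t_{2K+2}$, and it lies on $P^a_k$ afterwards. All followers are heads, and thus
\begin{equation} \label{eq:last}
\dist(q_k(t),G_k(t))<\rho_*(t)\le\eta\le\varepsilon,\quad t\ge t_{2K+1}.
\end{equation}
For $t\le\varepsilon$, Step II-c gives $q_k(t)\in\mathcal F_k(t)$. For $t\ge\varepsilon$, the reference has the desired length and orientation. Using $1-\cos\theta\le\theta$, we obtain
\begin{equation*}
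|e_k(t)|<(2\bar s+1)\rho_*(t),\qquad\psi_k(t)<\rho_*(t).
\end{equation*}
Since $\rho_*(t)\le e^{-t}\underline\rho(t)$, this gives \eqref{eq:ppc} and objectives $1)$ and $2)$. Objective $3)$ follows from \eqref{eq:ppce}. This proves (i).

\emph{Proof of (ii).} We have $\dist(\bar q_k,q_k(0))\le\alpha$. The estimates above therefore show that, on $[0,t_{2K+2}]$, both $q_k(t)$ and $G_k(t)$ lie within $\alpha+3\beta+\eta\le5\alpha$ of $q_k(0)$. By Lemma~\ref{lem:lip} and Assumption~\ref{ass}, in both shapes every non-adjacent pair satisfies
\begin{equation*}
\|p_i-p_j\|-r_i-r_j\ge\mu-5L\alpha\ge\mu/6.
\end{equation*}
In both shapes the edge lengths lie in $(d_{k,\col},d_{k,\con})$. So the positions of both lie in $\mathcal P$, and $\clr(p(t))$ has a positive minimum on $[0,t_{2K+2}]$.

Follow the true shape until $t_{2K+1}$, and then the reference shape until $t_{2K+2}$. This is a continuous path from $q(0)$ to $a$ with positions in $\mathcal P$. Since $q(0)$ is unlocked, so is $a$, and the plan $P^a$ has clearance at least $c_0$. By \eqref{eq:last} and Lemma~\ref{lem:lip},
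\begin{equation*}
\clr(p(t))\ge c_0-L\varepsilon\ge c_0/2,\qquad t\ge t_{2K+2}.
\end{equation*}

\emph{Proof of (iii).} Suppose that a continuous motion satisfies $1)$, $3)$ and $\clr(p(t))\ge c>0$. It stays in $\mathcal P$, and at some time all edge lengths are within $c/(2L)$ of their desired values. From there, move every $z_k$ along its ray to length $d_{k,\des}$, with the $Q_k$ fixed. The lengths stay below $d_{k,\con}$, and by Lemma~\ref{lem:lip} the clearance stays at least $c/2$. Hence $p(0)$ is unlocked. \qed
\end{pf}

Part (i) alone needs neither signaling nor global data.

\begin{corollary} \label{cor:local}
Let $\mathcal G$ be a tree and let \eqref{eq:ppc} hold at $t=0$. Then the conclusions of Theorem~\ref{thm:main}(i) can be achieved without switching, with each agent knowing only the specifications of the edge of which it is the head.
\end{corollary}
\begin{pf}
Use Step I on $[0,\infty)$ with root $1$. The head of edge $k$ picks $\varepsilon_k\in(0,1]$ such that \eqref{eq:open} holds for the direct path from $q_k(0)$. Its reference traverses this path during $[0,\varepsilon_k]$ and then stays constant. It takes $\rho_i$ from \eqref{eq:rhostar}, computed for edge $k$ alone and with $\varepsilon_k$, $d_{k,\con}$ in place of $\eta$, $\bar s$. The argument following \eqref{eq:last} then applies. \qed
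\end{pf}

\subsection{Feasibility Analysis}

Theorem~\ref{thm:main} reduces Problem~\ref{prob} to a geometric question. Adjusting each edge along its own direction does not answer it, since the displacements accumulate along the tree and can drive distant branches into each other. The next result gives a condition that is uniform in $N$. Put $\underline d\coloneqq\min_kd_{k,\des}$ and $\bar d\coloneqq\max_kd_{k,\des}$.

\begin{thm} \label{thm:geo}
Let $p\in\mathcal P$, and suppose that agents not adjacent in the tree $\mathcal G$ are at distance at least $\Delta>0$. Put
\begin{equation*}
h\coloneqq\frac{\underline d\,\Delta}{4(\Delta+\bar s)},
\end{equation*}
and let $m$ be the least positive integer with $m^2>1+2\bar d/h$. If $\bar r<h/m$, then $p$ is unlocked, by a path that consists of three line segments in $\mathbb{R}^{3N}$.
\end{thm}

\begin{pf}
Since $h<\underline d/4$, we have $m\ge4$ and $\bar r<h/4$. We construct points $p^1,p^2,p^3$ whose edges are shorter than $d_{k,\con}$, with $p^3$ having the desired distances. By convexity of the norm, the edges remain shorter than $d_{k,\con}$ along the segments $p\to p^1\to p^2\to p^3$. So along the segments we only need to check the clearance.

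\emph{First segment: separating and shrinking.} Call two agents \emph{partners} if their distance is less than $\Delta/2$. Partners are adjacent. An agent has at most one partner, because two of its neighbors in a tree are non-adjacent and hence at distance at least $\Delta$. If $i$ has a partner $i'$, put
\begin{equation*}
\ell_i\coloneqq\|p_i-p_{i'}\|,\qquad o_i\coloneqq\Big(\frac{\Delta}{4}-\frac{\ell_i}{2}\Big)\frac{p_i-p_{i'}}{\ell_i}.
\end{equation*}
Otherwise put $\ell_i\coloneqq\Delta/2$ and $o_i\coloneqq0$. In both cases $\|o_i\|=\Delta/4-\ell_i/2$.

Distinct agents $i,j$ that are not partners satisfy
\begin{equation} \label{eq:sep}
\|p_i-p_j\|\ge\Delta-\min\{\ell_i,\ell_j\}.
\end{equation}
This is clear if they are non-adjacent, or if neither has a partner. Otherwise we may assume that $\ell_i\le\ell_j$, so $i$ has a partner $i'\ne j$. Then $i'$ and $j$ are two neighbors of $i$, hence at distance at least $\Delta$, and the triangle inequality gives \eqref{eq:sep}. Consequently, for $\theta\in[0,1]$, the distance between $p_i+\theta o_i$ and $p_j+\theta o_j$ is at least
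\begin{equation*}
\Delta-\min\{\ell_i,\ell_j\}-\frac{\Delta}{2}+\frac{\ell_i+\ell_j}{2}\ge\frac{\Delta}{2}.
\end{equation*}

Let $\lambda\coloneqq\underline d/(\Delta+\bar s)<1$, so that $\lambda\Delta=4h$, and put $p^1\coloneqq\lambda(p+o)$. Every point of the segment from $p$ to $p^1$ has the form $\lambda'(p+\theta o)$ with $\lambda'\in[\lambda,1]$ and $\theta\in[0,1]$. Hence non-partners stay at distance at least $2h>\bar r$. The distance between partners changes linearly from $\ell_i>r_i+r_{i'}$ to $2h$. So the clearance is positive along the segment. In $p^1$ all distances are at least $2h$, and all edges have length at most $\lambda(\bar s+\Delta/2)=\underline d-2h$.

\emph{Second segment: rounding.} Consider the lattice of points
\begin{equation} \label{eq:lat}
h\Big(m_1+\frac{m_3}{m},\ m_2+\frac{m_3}{m^2},\ m_3\Big),\quad m_1,m_2,m_3\in\mathbb Z.
\end{equation}
By choosing first $m_3$ and then $m_1,m_2$, we find a lattice point $p_i^2$ within $\sqrt3h/2$ of $p_i^1$. Along the segment from $p^1$ to $p^2$, all distances are at least $(2-\sqrt3)h>h/4>\bar r$. In particular the points $p^2_i$ are distinct. The edges of $p^2$ have length at most $\underline d-2h+\sqrt3h<\underline d$.

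\emph{Third segment: sliding.} We set $p_i^3\coloneqq p_i^2+(0,0,c_i)$, where the numbers $c_i$ are defined in order of depth, starting from $c_1=0$. For edge $k$, write $p^2_{k_2}-p^2_{k_1}=(X_k,Y_k,Z_k)$ and put
\begin{equation*}
H_k\coloneqq\sqrt{d_{k,\des}^2-X_k^2-Y_k^2}.
\end{equation*}
The edge is shorter than $d_{k,\des}$ in $p^2$, so $|Z_k|\le H_k\le\bar d$. Define
\begin{equation*}
c_{k_2}\coloneqq\begin{cases}c_{k_1}-Z_k-H_k,& c_{k_1}\ge Z_k,\\ c_{k_1}-Z_k+H_k,& c_{k_1}<Z_k.\end{cases}
\end{equation*}
In $p^3$ the edge has third component $\pm H_k$, and thus length $d_{k,\des}$. Moreover,
\begin{equation*}
|c_{k_2}|=\big||c_{k_1}-Z_k|-H_k\big|\le\max\{|c_{k_1}|,H_k\}.
\end{equation*}
By induction $|c_i|\le\bar d$ for all $i$, however deep the tree is.

Now take any two agents. Their difference in $p^2$ is a nonzero vector of the form \eqref{eq:lat}. Along the segment from $p^2$ to $p^3$, its first two components are constant and the third changes by at most $2\bar d$. At least one of the following cases occurs:
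\begin{itemize}
\item $|m_3|\ge m^2$. The third component has modulus at least $m^2h-2\bar d>h$.
\item $m_3=0$. One of the first two components has modulus at least $h$.
\item $m$ does not divide $m_3$. The first component has modulus at least $h/m$.
\item $m_3=mm'$ with an integer $0<|m'|<m$. The second component has modulus $h|m_2+m'/m|\ge h/m$.
\end{itemize}
In every case the distance stays at least $h/m>\bar r$. \qed
\end{pf}

\begin{corollary} \label{cor:40}
Suppose that the agents have a common sensing radius, that $\mathcal G$ is the initial sensing graph and is a tree, and that \eqref{eq:ppc} holds at $t=0$. If
\begin{equation} \label{eq:40}
\max_{i\ne j}(r_i+r_j)<\frac{\underline d}{40}\sqrt{\underline d/\bar d}\,,
\end{equation}
then, for any $N$, Steps I--III solve Problem~\ref{prob} and enforce \eqref{eq:ppc}.
\end{corollary}
\begin{pf}
Assumption~\ref{ass} holds, and we may take $\Delta=\bar s$, so that $h=\underline d/8$. Put $\kappa=\sqrt{\bar d/\underline d}\ge1$ and $m'=\lfloor5\kappa\rfloor\ge5$. Then $\kappa<(m'+1)/5\le6m'/25$, which gives
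\begin{equation*}
(m')^2-2\bar d/h=(m')^2-16\kappa^2>\tfrac{49}{625}(m')^2>1.
\end{equation*}
Hence $m\le5\kappa$, and \eqref{eq:40} implies $\bar r<h/m$. Apply Theorems~\ref{thm:geo} and~\ref{thm:main}. \qed
\end{pf}

\begin{remark} $[$\textbf{Size of the bodies}$]$
For a common radius $r$ and a common desired distance $d$, \eqref{eq:40} reads $d>80r$, while $d>2r$ is necessary already for two agents. In this case the condition is within a factor $40$ of the best possible one, uniformly in $N$ and in the sensing radius. We do not know whether the factor $\sqrt{\underline d/\bar d}$ is needed in general.
\end{remark}

\section{Examples} \label{sec:ex}

We give two analytic examples. The first shows that the protocol of \cite{vnd} does not protect non-neighbors, however small they are. Take $N=3$, $s_i=3$, $r_i=r<1/40$, $d_{k,\des}=2$ and $R_{k,\des}=I_3$. Let the agents start at rest at $(-2,0,0)$, $(0,0,0)$ and $(2,0,0)$, with $R_i=I_3$. The sensing graph is the path $1$--$2$--$3$.

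Consider the motion in which agent $3$ traverses a half circle around agent $2$ and ends at the position of agent $1$, while everything else stays fixed. Along this motion, define the functions of time
\begin{equation*}
n_i\coloneqq-v_i,\qquad w_i\coloneqq-M_i\dot v_i-C_i(v_i)v_i-g_i(x_i).
\end{equation*}
They are admissible, and $n_i$ is arbitrarily small if the motion is slow. We have $e_k=\psi_k=0$ and $\widetilde v_i=0$ throughout, so the reference velocities and inputs of \cite{vnd} vanish. The motion is therefore a closed-loop solution of that protocol, and agents $1$ and $3$ collide. By Corollary~\ref{cor:40}, Steps I--III avoid all collisions under the same noise and disturbances.

The second example shows that case (iii) of Theorem~\ref{thm:main} occurs under the hypotheses of \cite{vnd}. Take $N=4$, $s_i=3$, $r_1=0.05$, $r_2=r_3=r_4=1$ and $d_{k,\des}=1.1$. Place agents $2,3,4$ at the vertices of an equilateral triangle of circumradius $2$ centered at agent $1$. Its side is $2\sqrt3>3$, so the sensing graph is a star and Assumption~\ref{ass} holds. Among any three points on a sphere of radius $1.1$, two are at distance at most $1.1\sqrt3<2$. Hence every configuration with the desired distances contains a collision, and $p(0)$ is not unlocked.

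\section{Conclusions and Future Work}

For rigid bodies with unknown dynamics on a tree, and under Assumption~\ref{ass}, prescribed performance formation control with a positive clearance between all pairs is possible exactly when the initial positions are unlocked. One protocol achieves it in all these cases, with exact convergence, bounded inputs and no communication channel. Bodies that satisfy the size bound of Theorem~\ref{thm:geo} are unlocked for any number of agents. It remains open to obtain these guarantees under input saturation, with noisy relative pose measurements, with only local off-line data, or in the presence of obstacles.

\end{document}
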